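# A sharp condition on the mixing rate and the bandwidth for two estimators of the conditional copula to keep their i.i.d. limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Bouezmarni, Camirand Lemyre and Quessy showed that two local linear estimators of the conditional copula $C_x$ have the same Gaussian limits as for independent data when $\alpha(r)=O(r^{-a})$, $a>6$, and the bandwidth satisfies $n^{13}h^{23}\to\infty$. This paper finds the exact requirement. Assume smoothness conditions of the same type, $nh\to\infty$, $nh^5\to\kappa^2<\infty$, marginal bandwidths with $h=O(h_j)$ and $nhh_j^4=O(1)$, and joint densities of the covariate that are bounded near $x$ up to order $k\ge2$. An explicit condition linking $\alpha$, $h$ and $k$ then gives both limits. Whenever a decreasing null sequence violates it, both limits fail for some process whose mixing coefficients are bounded by that sequence. For power rates the condition reads: $a>k/(k-1)$ or $n^{k-(k-2)a}h^{k(1+a)}\to0$. When $h\asymp n^{-1/5}$, the critical exponent is $2$ for $k=2$ and decreases to $2/3$ as $k$ grows.

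**Keywords** α-mixing · chaining · conditional copula · local linear estimation · weak convergence

## 1 Introduction

By Sklar's theorem, the law of a random vector with continuous components splits uniquely into its margins and a copula. When $\mathbf Y=(Y_1,\dots,Y_d)$, $d\ge2$, is observed along with a real covariate $X$, the conditional laws can be split in the same way [13]. If $H_x$ is the distribution function of $\mathbf Y$ given $X=x$, with margins $F_{jx}$, the conditional copula $C_x$ is defined by

$$H_x(y)=C_x\{F_{1x}(y_1),\dots,F_{dx}(y_d)\}.\tag{1}$$

Two kernel estimators of $C_x$ were introduced in [8], and their limits for independent data were found in [19]. For a strictly stationary series $\{(\mathbf Y_t,X_t)\}_{t\in\mathbb Z}$, let $\alpha(r)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by the dates $t\le0$ and $B$ determined by the dates $t\ge r$. Bouezmarni, Camirand Lemyre and Quessy [2] proved, for $d=2$ and bounded densities of $(X_0,X_t)$, that the limits are unchanged if $\alpha(r)=O(r^{-a})$ with $a>6$ and $n^{13}h^{23}\to\infty$.

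Weaker rates are known to suffice in related problems. The classical pointwise limit theorems for kernel estimators [16, 10, 1, 7] require at least $a>2$. The unconditional multivariate empirical process converges when $a>1$ [15, Chapter 7]. Set-indexed conditional empirical processes under strong mixing are studied in [14], and general function classes under geometric strong mixing in [4].

The aim here is to determine exactly which mixing rates and bandwidths preserve the limits. The answer depends on the order $k\ge2$ up to which the joint densities of $(X_t)$ are bounded near $x$. The condition is

$$\sum_{r\ge\epsilon/h}\alpha(r)\,\omega_n(r)\to0\ \text{ for every }\epsilon>0,\qquad \omega_n(r)=\min\Big\{\frac1h,\ \frac n{r^2},\ h\,(rh)^{2/(k-2)}\Big\},\tag{2}$$

where the third entry is omitted if $k=2$. Under the smoothness and bandwidth assumptions stated below, (2) is sufficient for both estimators. It is also necessary for convergence to hold throughout the class of processes with a given bound on $\alpha$, although an individual process may converge without it. For the bound $r^{-a}$, it becomes

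$$a>\frac k{k-1}\qquad\text{or}\qquad n^{k-(k-2)a}\,h^{k(1+a)}\to0.\tag{3}$$

The setting of [2] is $k=2$. There, $a>6$ is replaced by $a>2$, or just $\alpha(r)=o(r^{-2})$, and $n^{13}h^{23}\to\infty$ is replaced by $nh\to\infty$. For $k\ge5$, some non-summable rates are allowed even when $h\asymp n^{-1/5}$.

Sections 2 and 3 treat the two estimators, and Section 4 proves that (2) cannot be weakened. The assumptions are listed in Appendix A. Continuity in $y$ is measured there on the scale of the conditional margins, which differs slightly from [2]. The lemmas are proved in Appendix B. Throughout, $N=nh$, and $\lesssim$ denotes an inequality up to a constant that does not depend on $n$.

## 2 Study of the first estimator of $C_x$

### 2.1 Definition of the estimator

For a point $z$ and a bandwidth $g$, put $\tau_t=(X_t-z)/g$ and $S_\ell=(ng)^{-1}\sum_{t=1}^n\tau_t^\ell K(\tau_t)$. The local linear weights are

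$$w_t(z,g)=\frac{K(\tau_t)}{ng}(\beta_0+\beta_1\tau_t),\qquad(\beta_0,\beta_1)=\frac{(S_2,-S_1)}{S_0S_2-S_1^2}.\tag{4}$$

The denominators that we use are positive with probability tending to one, and the estimators are defined arbitrarily otherwise. Let $H_{zg}(y)=\sum_tw_t(z,g)\mathbb I(\mathbf Y_t\le y)$, with margins $F_{jzg}$. The first estimator is

$$C_{xh}(u)=H_{xh}\{F_{1xh}^{-1}(u_1),\dots,F_{dxh}^{-1}(u_d)\},$$

where $F^{-1}(u)=\inf\{y:F(y)\ge u\}$. Since weights can be negative, $F_{jxh}$ need not be monotone. For nonrandom continuous distribution functions we set $F^{-1}(1)=\infty$.

### 2.2 Weak convergence

Let $\mathbb H_{xh}=\sqrt N(H_{xh}-H_x)$ and $\mathbb C_{xh}=\sqrt N(C_{xh}-C_x)$. Write $\mathfrak u_1=\int s^2K(s)\,ds$ and $\mathfrak u_2=\int K^2$. Dots denote derivatives in the covariate.

**Proposition 1** *Let $k\ge2$ and assume $\mathcal A_0$, $\mathcal A_1(k)$, $\mathcal A_2$ and $\mathcal A_5(k)$. Then $\mathbb H_{xh}$ converges weakly in $\ell^\infty(\overline{\mathbb R}^d)$ to a tight Gaussian process $\mathbb H_x$ with mean $\kappa\mathfrak u_1\ddot H_x/2$ and*

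$$\operatorname{Cov}\{\mathbb H_x(y),\mathbb H_x(y')\}=\frac{\mathfrak u_2}{f_X(x)}\{H_x(y\wedge y')-H_x(y)H_x(y')\}.$$

For $u\in[0,1]^d$ let $u^{(j)}=(1,\dots,1,u_j,1,\dots,1)$, and define the bounded linear map

$$\Lambda'(\Delta)(u)=\Delta(u)-\sum_{j=1}^dC_x^{[j]}(u)\,\Delta(u^{(j)}).$$

**Proposition 2** *If $\mathcal A_3$ also holds, then $\mathbb C_{xh}$ converges weakly in $\ell^\infty([0,1]^d)$ to $\mathbb C_x=\Lambda'(\mathbb B_x)$, where $\mathbb B_x(u)=\mathbb H_x\{F_{1x}^{-1}(u_1),\dots,F_{dx}^{-1}(u_d)\}$.*

### 2.3 Proof of Proposition 1

For $\varphi_t=\varphi(\mathbf Y_t,X_t)$, write $\nu_n[\varphi]=N^{-1/2}\sum_{t\le n}(\varphi_t-\mathrm E\varphi_t)$. Let $Z_t\in\mathbb R^D$ be a measurable function of $(\mathbf Y_t,X_t)$ whose conditional distribution functions $\Gamma_w$, given $X_t=w$, form a regular family in the sense of Appendix A. Put $\rho(y,y')=\sum_j|\Gamma_{jx}(y_j)-\Gamma_{jx}(y_j')|$. For an interval $I$, define

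$$\mathfrak W_I(\delta)=\sup\big|\nu_n\big[\mathbb I(X\in I')\{\mathbb I(Z\le y)-\mathbb I(Z\le y')\}\big]\big|.$$

The supremum is over intervals $I'\subset I$ and $y,y'\in\overline{\mathbb R}^D$ with $\rho(y,y')\le\delta$.

Fix a sequence $h^*\ge h$ tending to zero; in this section $h^*=h$. Let $e(\delta)=\limsup_n\sup_I\mathrm E\,\mathfrak W_I(\delta)$, where $I$ ranges over the intervals of length $h$ in $[x-3h^*,x+3h^*]$. The key property is

$$e(D)<\infty,\qquad\lim_{\delta\to0}e(\delta)=0.\tag{5}$$

**Lemma 1** *Assume $\mathcal A_0$, $\mathcal A_1(k)$ and $\mathcal A_5(k)$.*

*(i) If the functions $\varphi^{(n)}$ are uniformly bounded, vanish for $|X-x|>h$, and satisfy $h^{-1}\mathrm E(\varphi^{(n)}_0)^2\to\sigma^2$, then $\nu_n[\varphi^{(n)}]$ converges in law to $\mathcal N(0,\sigma^2)$.*

*(ii) Property (5) holds.*

This lemma is the only place where mixing is used. Call a sequence of processes *tight* for a semimetric if it is bounded in probability in supremum norm and asymptotically uniformly equicontinuous in probability.

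**Lemma 2** *Assume $\mathcal A_0$ and (5), with $f_X$ continuous and positive at $x$. Let $g\le h^*$, $h=O(g)$ and $Ng^4=O(1)$. Then, uniformly in $|z-x|\le h$ and in $y$, one has $(\beta_0,\beta_1)=(1/f_X(x),0)+o_{\mathbb P}(1)$ and*

$$\begin{aligned}&\sqrt N\Big\{\sum_tw_t(z,g)\mathbb I(Z_t\le y)-\Gamma_z(y)\Big\}\\&\quad=\frac{h}{gf_X(x)}\,\nu_n\Big[K\Big(\frac{X-z}g\Big)\{\mathbb I(Z\le y)-\Gamma_x(y)\}\Big]+\frac{\mathfrak u_1}2\sqrt Ng^2\,\ddot\Gamma_x(y)+o_{\mathbb P}(1).\end{aligned}\tag{6}$$

*This process is tight for the semimetric $|z-z'|/h+\rho(y,y')$.*

Apply Lemma 2 with $Z=\mathbf Y$, $g=h$ and $z=x$. It shows that $\mathbb H_{xh}$ is tight for the totally bounded semimetric $\rho$. Since $\sqrt Nh^2\to\kappa$, expansion (6), Lemma 1(i) and the Cramér–Wold device give the stated finite-dimensional limits. Theorems 1.5.4 and 1.5.7 of [18] complete the proof. ∎

### 2.4 Proof of Proposition 2

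We need a version of the differentiability results of [17, 3] that allows negative weights. The derivative $C_x^{[j]}$ takes values in $[0,1]$ and is uniformly continuous where $u_j$ stays away from $0$ and $1$. Changing one coordinate at a time therefore gives, for fixed $\delta\in(0,1/2)$ and uniformly in $u,u'\in[0,1]^d$,

$$\Big|C_x(u')-C_x(u)-\sum_jC_x^{[j]}(u)(u_j'-u_j)\Big|\le o(|u'-u|)+\sum_{j:\,u_j\notin[\delta,1-\delta]}|u_j'-u_j|.\tag{7}$$

**Lemma 3** *Assume $\mathcal A_3$. Let $\Gamma$ be a distribution function with copula $C_x$ and continuous margins $\Gamma_j$. Let $\widehat\Gamma$ be the distribution function of a random, finitely supported signed measure of mass one. Suppose that $\mathbb D_n=\sqrt N(\widehat\Gamma-\Gamma)$ is tight for $\sum_j|\Gamma_j(y_j)-\Gamma_j(y_j')|$, and put $\mathbb D_n^\circ(u)=\mathbb D_n\{\Gamma_1^{-1}(u_1),\dots,\Gamma_d^{-1}(u_d)\}$. Then, uniformly in $u$,*

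$$\sqrt N\big[\widehat\Gamma\{\widehat\Gamma_1^{-1}(u_1),\dots,\widehat\Gamma_d^{-1}(u_d)\}-C_x(u)\big]=\Lambda'(\mathbb D_n^\circ)(u)+o_{\mathbb P}(1).$$

Taking $\widehat\Gamma=H_{xh}$ yields

$$\mathbb C_{xh}=\Lambda'(\mathbb H_{xh}^\circ)+o_{\mathbb P}(1).\tag{8}$$

The result follows from Proposition 1 and the continuous mapping theorem. ∎

## 3 Study of the second estimator of $C_x$

### 3.1 Definition of the estimator

The second estimator of [8] first removes the effect of the covariate on the margins. Given bandwidths $h_1,\dots,h_d$, let $\widetilde U_{jt}=F_{jX_th_j}(Y_{jt})$ and

$$G_{xh}(v)=\sum_tw_t(x,h)\,\mathbb I(\widetilde U_t\le v),\qquad v\in\overline{\mathbb R}^d.$$

With $G_{jxh}$ denoting its margins, set $\widetilde C_{xh}(u)=G_{xh}\{G_{1xh}^{-1}(u_1),\dots,G_{dxh}^{-1}(u_d)\}$.

### 3.2 Weak convergence

The marginal bandwidths are required to satisfy

$$h=O(h_j),\qquad nh\,h_j^4=O(1),\qquad j=1,\dots,d.\tag{9}$$

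This is implied by the conditions $h=O(h_j)$ and $nh_j^5=O(1)$ of [2]. Let $\mathbb G_x$ be the limit in Proposition 1 with $(C_w)$ in place of $(H_w)$.

**Proposition 3** *Let $k\ge2$ and assume $\mathcal A_0$, $\mathcal A_1(k)$, $\mathcal A_2^\star$, $\mathcal A_3$, $\mathcal A_4$, $\mathcal A_5(k)$ and (9). Then $\widetilde{\mathbb C}_{xh}=\sqrt N(\widetilde C_{xh}-C_x)$ converges weakly in $\ell^\infty([0,1]^d)$ to $\widetilde{\mathbb C}_x=\Lambda'(\mathbb G_x)$.*

### 3.3 Proof of Proposition 3

Take $h^*=\max(h,h_1,\dots,h_d)$, which tends to zero by (9). Let $U_{jt}=F_{jX_t}(Y_{jt})$, and let $\widetilde G_{xh}$ be $G_{xh}$ with $U_t$ in place of $\widetilde U_t$. Write $\bar v$ for the coordinatewise projection of $v$ onto $[0,1]$, and extend copulas by $C_w(v)=C_w(\bar v)$.

By Lemma 1, (5) holds for $Z=U$ and for each $Z=Y_j$. As in Section 2.3, $\mathbb G_{xh}=\sqrt N(\widetilde G_{xh}-C_x)$ is tight and converges to $\mathbb G_x$.

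*Step 1: the pseudo-observations.* For $|z-x|\le h$, put

$$A_j(z,v_j)=\sqrt N\,(F_{jzh_j}-F_{jz})\{F_{jx}^{-1}(\bar v_j)\}.$$

This process vanishes for $v_j\notin(0,1)$. By Lemma 2 it is tight for $|z-z'|/h+|\bar v_j-\bar v_j'|$. Since $\|F_{jz}-F_{jx}\|_\infty=O(h)$, the same lemma gives, uniformly over $t$ with $|X_t-x|\le h$,

$$\widetilde U_{jt}=U_{jt}+N^{-1/2}\{A_j(X_t,U_{jt})+o_{\mathbb P}(1)\}.\tag{10}$$

Cut $[x-h,x+h]$ into $L\ge2$ equal intervals $I_l$ with midpoints $z_l$, and set $v_j^l=v_j-N^{-1/2}A_j(z_l,v_j)$. Suppose that $X_t\in I_l$ and $\mathbb I(\widetilde U_{jt}\le v_j)\ne\mathbb I(U_{jt}\le v_j^l)$. Then (10) shows first that $U_{jt}-v_j=O_{\mathbb P}(N^{-1/2})$, and next that

$$\sqrt N|U_{jt}-v_j^l|\le|A_j(X_t,U_{jt})-A_j(z_l,v_j)|+o_{\mathbb P}(1)\le\eta.$$

Here $\eta=O_{\mathbb P}(1)$ does not depend on $j,l,t,v$. By equicontinuity, it tends to zero in probability as $n\to\infty$ and then $L\to\infty$.

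The variable $U_{jt}$ is uniform given $X_t$. So by (5), the number of $t$ with $X_t\in I_l$ and $U_{jt}$ in an interval of length $2\eta N^{-1/2}$ is at most $2\eta N^{-1/2}n\,\mathbb P(X_0\in I_l)+o_{\mathbb P}(\sqrt N)$, uniformly over such intervals. Since $\max_t|w_t(x,h)|=O_{\mathbb P}(1/N)$,

$$\sqrt N(G_{xh}-\widetilde G_{xh})(v)=\sqrt N\sum_l\sum_{t:X_t\in I_l}w_t(x,h)\{\mathbb I(U_t\le v^l)-\mathbb I(U_t\le v)\}+\eta\,O_{\mathbb P}(1)+o_{\mathbb P}(1)\tag{11}$$

uniformly in $v$. The $O_{\mathbb P}(1)$ term does not depend on $L$.

*Step 2: linearization.* By (5) and integration by parts in the covariate, the $l$th term of (11) equals

$$\sqrt N\int_{I_l}\frac1hK\Big(\frac{z-x}h\Big)\Big(\beta_0+\beta_1\frac{z-x}h\Big)\{C_z(v^l)-C_z(v)\}f_X(z)\,dz+o_{\mathbb P}(1).$$

We may replace $C_z$ by $C_x$ here. Indeed, fix $M,T\ge1$, let $\sum_j|\bar v_j'-\bar v_j|\le MN^{-1/2}$, and put $\chi(z)=C_z(v')-C_z(v)$. Copulas are Lipschitz, so $|\chi|\le MN^{-1/2}$. By $\mathcal A_2^\star$, $\chi''=o(1)$ uniformly on $|z-x|\le Th$. Taylor's formula at $x+Th$ gives $h|\chi'(x)|\le2M/(T\sqrt N)+o(h^2)$. Hence

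$$\sqrt N\sup_{|z-x|\le h}|\chi(z)-\chi(x)|\le2M/T+o(1),$$

and $T$ is arbitrary.

Now apply (7). Its last term is negligible, because $A_j$ is tight and vanishes at $v_j\in\{0,1\}$. Sum over $l$ and let $L\to\infty$. With $\overline A_j(v_j)=\int K(s)A_j(x+sh,v_j)\,ds$, we obtain, uniformly in $v$,

$$\sqrt N(G_{xh}-C_x)(v)=\mathbb G_{xh}(v)-\sum_jC_x^{[j]}(\bar v)\,\overline A_j(v_j)+o_{\mathbb P}(1).\tag{12}$$

*Step 3: cancellation.* Each product in (12) is tight, because $C_x^{[j]}$ is bounded and is uniformly continuous away from the faces on which $\overline A_j$ vanishes. Lemma 3 therefore applies. Moreover, $C_x^{[j]}(u^{(j)})=1$ for $0<u_j<1$ and $\overline A_j(1)=0$, so $\Lambda'$ maps each product to zero. This is the cancellation studied in general form in [11]. Consequently

$$\widetilde{\mathbb C}_{xh}=\Lambda'(\mathbb G_{xh}^\circ)+o_{\mathbb P}(1),\tag{13}$$

which proves the proposition. ∎

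## 4 Behavior of the two estimators when the mixing condition fails

### 4.1 A converse statement

**Proposition 4** *Let $k\ge2$, and let the kernel and bandwidths satisfy $\mathcal A_0$ and (9). Let $\bar\alpha(r)\in[0,1]$ be nonincreasing with limit zero, and suppose that (2) fails for $\bar\alpha$. Then there is a strictly stationary process with the following properties.*

*(i) $\alpha(r)\le\bar\alpha(r)$ for all $r\ge1$.*

*(ii) $\mathbf Y_t$ is uniform on $[0,1]^d$ and independent of $X_t$, the density $f_X$ is continuous and positive near $x$, and the joint densities of $(X_t)$ up to order $k$ are uniformly bounded. In particular, $\mathcal A_2$, $\mathcal A_2^\star$, $\mathcal A_3$, $\mathcal A_4$ and $\mathcal A_5(k)$ hold.*

*(iii) At $u^*=(\frac12,\frac12,1,\dots,1)$, neither $\mathbb C_{xh}(u^*)$ nor $\widetilde{\mathbb C}_{xh}(u^*)$ converges to the law given in Propositions 2 and 3.*

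**Corollary 1** *Fix $k\ge2$, $a>0$, and a kernel and bandwidths satisfying $\mathcal A_0$ and (9). The conclusion of Proposition 2 holds for every process that satisfies $\alpha(r)=O(r^{-a})$ and the assumptions of that proposition other than $\mathcal A_1(k)$ if and only if (3) holds. The same is true of Proposition 3.*

For $h\asymp n^{-1/5}$, condition (3) means $a>\min\{k/(k-1),\,2k/(3k-5)\}$:

| $k$ | 2 | 3 | 4 | 5 | 6 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| critical exponent | 2 | 3/2 | 8/7 | 1 | 12/13 | 2/3 |

At the other extreme, the sum in (2) is $O\{N\alpha(\lceil\epsilon n/N\rceil)\}$. So every strongly mixing process satisfies (2) when $nh\to\infty$ slowly enough.

The proofs use the lags

$$R_1=h^{-1}N^{(k-2)/(2k-2)},\qquad R=\max(\sqrt N,R_1).$$

Let $\bar\omega_n$ be $\omega_n$ with the entry $n/r^2$ removed. Comparing the entries of $\omega_n$ gives

$$1\le Rh=o(\sqrt N),\qquad\omega_n(r)=n/r^2\ \ (r\ge R),\qquad\omega_n(r)=\bar\omega_n(r)\ \ (r\le R).\tag{14}$$

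The last identity has one exception, namely $k=2$ and $R=1/h>\sqrt N$.

*Proof of Corollary 1.* By Propositions 2–4, it suffices to show that (2) and (3) are equivalent for the sequence $r^{-a}$. The second alternative in (3) is $nR_1^{-1-a}\to0$. Put $r_1=h^{1-k}$.

If $a>k/(k-1)$, drop the entry $n/r^2$ and split the sum at $r_1$. It is $O\{h^a\log(1/h)+h^{(k-1)(a-1)-1}\}=o(1)$.

If $a\le k/(k-1)$, drop the entry $1/h$ and split the sum at $R_1$. It is $O(nR_1^{-1-a})$. For a lower bound, take $\epsilon=1/2$. When $R=R_1$, the lags $r\ge R$ contribute $\gtrsim nR_1^{-1-a}$. When $R>R_1$, one has $r_1<\sqrt N$, and the lags in $[r_1/2,r_1]$ contribute $\gtrsim h^{-1}r_1^{1-a}\ge1$. ∎

### 4.2 Proof of Proposition 4

Take $x=0$. The process will be independent noise interrupted by rare bursts. During a burst, several observations fall near $0$ and share a common sign of concordance.

*Step 1: the scales.* The sequence $\bar\alpha$ never vanishes, since otherwise (2) would hold. There are $\epsilon\in(0,1)$ and a subsequence along which $\sum_{r\ge\epsilon/h}\bar\alpha(r)\omega_n(r)\gtrsim1$. For large $n$ in this subsequence, put $r^-=\lceil\epsilon/h\rceil$ and $r^+=\lceil R\rceil$. Let $\pi^0_r=\bar\alpha(r)-\bar\alpha(r+1)$ for $r^-\le r<r^+$, and $\pi^0_{r^+}=\bar\alpha(r^+)$.

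By (14), $\omega_n(r)\lesssim\omega_n(s)$ for $r^-\le r\le s\le r^+$. In the exceptional case this holds because $r^+/r^-$ is bounded. Also $\sum_{r>r^+}\omega_n(r)\le r^+\omega_n(r^+)$. Summation by parts gives $\sum_r\pi_r^0\,r\,\omega_n(r)\gtrsim1$.

Multiply $\pi^0$ by a factor at most $1/12$ to obtain $\pi$ with $\sum_r\pi_rr\,\omega_n(r)=c_1$, where $c_1>0$ does not depend on $n$. Set $\varrho_r=\{h\omega_n(r)\}^{1/2}$. Then

$$h\lesssim\varrho_r\le\min\Big(1,\frac{\sqrt N}r\Big),\qquad\sum_r\pi_rr\varrho_r^2=c_1h,\qquad\sum_r\pi_r\varrho_r^2\lesssim h^2,\qquad\sum_r\pi_r\varrho_r^k\lesssim h^k.\tag{15}$$

The last two bounds follow from the equality, because $rh\ge\epsilon$ and $(\varrho_r/h)^{k-2}\lesssim rh$.

Choose a continuous density $\phi$ supported in an interval $[z_0,z_1]\subset(0,1)$ on which $K$ is positive. Extract sample sizes $n_1<n_2<\cdots$, with associated quantities $h^{(i)},r_i^\pm,\pi_{ir},\varrho_{ir}$, so sparse that

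$$\bar\alpha(r_i^-)\le\tfrac12\min\{\bar\alpha(r_{i-1}^+),n_{i-1}^{-9}\},\qquad h^{(i)}r_{i-1}^+\le1,\qquad3h^*_{n_i}<z_0h^{(i-1)}.\tag{16}$$

Here $h^*$ is as in Section 3.3. We refer to $i$ as the level. Given $s\ge1$, the first level with $r_i^+\ge s$ satisfies $\sum_{r\ge s}\pi_{ir}\le\bar\alpha(s)/12$. By (16), all later levels together have mass at most $\bar\alpha(s)/12$. Thus

$$\sum_i\sum_{r\ge s}\pi_{ir}\le\bar\alpha(s)/6.\tag{17}$$

*Step 2: the process.* Independently for each $(i,r,t)$, place a Poisson number of bursts of level $i$ on $\{t,\dots,t+r-1\}$, with mean $\pi_{ir}/r$. Give each burst an independent symmetric sign. Let $\psi(y)=\operatorname{sgn}(y_1-\frac12)\operatorname{sgn}(y_2-\frac12)$. Given the bursts, generate the observations independently, using one auxiliary variable per date, as follows.

- If exactly one burst covers $t$, with level $i$ and length $r$, then $t$ is a *hit* with probability $\varrho_{ir}$. At a hit, $X_t/h^{(i)}$ has density $\phi$. Independently, $\mathbf Y_t$ is uniform on the part of the cube where $\psi$ equals the sign of the burst.
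- Every other date is *ordinary*: $(\mathbf Y_t,X_t)$ is uniform on $[0,1]^d\times[-1,1]$.

The process is strictly stationary. Removing the bursts that cover both $0$ and $s$ makes the observations at dates $t\le0$ independent of those at dates $t\ge s$. By (17), such a burst exists with probability at most $\bar\alpha(s)/6$. Hence $\alpha(s)\le3\bar\alpha(s)/6$, which gives (i).

By the symmetry of the signs, $\mathbf Y_t$ is uniform and independent of $X_t$. On $(-1,1)$, $f_X$ is a positive constant plus bumps on the disjoint intervals $h^{(i)}[z_0,z_1]$. By (15) and Cauchy–Schwarz, the $i$th bump has height $\lesssim\sum_r\pi_{ir}\varrho_{ir}/h^{(i)}\lesssim\bar\alpha(r_i^-)^{1/2}$, which tends to zero. So $f_X$ is continuous near $0$.

By (15) again, the conditional density of $X_t$ given the bursts, evaluated at any point, has a uniformly bounded $k$th moment. Conditional independence and Hölder's inequality bound the joint densities up to order $k$. This gives (ii).

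*Step 3: property (5) holds along $n=n_i$.* Here $U=\mathbf Y$, so it suffices to treat $Z=\mathbf Y$. By (16), bursts of level greater than $i$ meet $\{1,\dots,n\}$ with probability at most $n^{-8}$. Deleting them changes the moments considered in this step and the next by $o(1)$, so we delete them.

Let $I\subset[-3h^*,3h^*]$ have length $h$. Hits of earlier levels avoid $I$. The dates with $X_t\in I$ therefore form three groups: ordinary dates, and hits of level $i$ of either sign. Let $M$ be the size of one group. Then $\mathrm EM\lesssim N$, and we claim that $\operatorname{Var}M\lesssim N$.

The expected conditional variance given the bursts is at most $\mathrm EM$. For $F=\mathrm E(M\mid\text{bursts})$, use the Poincaré inequality for Poisson processes [9, Theorem 18.7]. It states that $\operatorname{Var}F$ is at most the integral, against the intensity, of the mean square change in $F$ caused by adding one burst.

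Adding a burst of level $i'$ and length $r$ affects at most $r$ terms of $F$. Each changes by at most $h+\varrho_{ir}\mathbb I(i'=i)+\varrho(t)$, where $\varrho(t)$ is the conditional probability of a level-$i$ hit at $t$ before the addition. By (15), $\mathrm E\varrho(t)^2\lesssim h^2$. Bursts of this type that meet the sample have total intensity at most $2n\pi_{i'r}/r$. By (15) and (16),

$$\operatorname{Var}F\lesssim n\Big(h^2r_{i-1}^++\sum_r\pi_{ir}\,r\varrho_{ir}^2\Big)\lesssim N,$$

which proves the claim.

Given the group labels, each group is an i.i.d. sample from a law $P$ under which $X$ is continuous and independent of $\mathbf Y$, and $\mathbf Y$ has density at most $2$. Its contribution to $\nu_n$ is

$$(M/N)^{1/2}\,\mathbb E_M+N^{-1/2}(M-\mathrm EM)P,$$

where $\mathbb E_m$ is the usual empirical process of $m$ observations from $P$. After a probability integral transform of $X$, only three laws $P$ occur.

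Let $\mu_m(\delta)$ be the expected supremum of $|\mathbb E_m|$ over the functions that define $\mathfrak W_I(\delta)$. Rectangles form a Donsker class, so $\sup_m\mu_m(d)<\infty$ and $\lim_{\delta\to0}\limsup_m\mu_m(\delta)=0$ [18, Lemma 2.3.11 and Corollary 2.3.12]. For any $m_0$, the group contributes

$$\lesssim\sup_{m\ge m_0}\mu_m(\delta)+(m_0/N)^{1/2}+\delta$$

to $\mathrm E\,\mathfrak W_I(\delta)$. This proves (5) along $n_i$.

*Step 4: the limit is wrong.* Expansions (6), (8) and (13) use mixing only through (5), so they hold along $n_i$. At $u^*$, they show that both copula processes equal

$$\frac{T_n}{4f_X(0)}+o_{\mathbb P}(1),\qquad T_n=N^{-1/2}\sum_{t\le n}K(X_t/h)\,\psi(\mathbf Y_t).$$

The limits in Propositions 2 and 3 would force $T_n$ to converge in law to $\mathcal N\{0,f_X(0)\mathfrak u_2\}$.

Condition on the unsigned bursts, the hits and the covariates. The $\psi(\mathbf Y_t)$ are then independent symmetric signs, except that hits of the same burst share one sign. The diagonal terms of $\mathrm ET_n^2$ sum to $f_X(0)\mathfrak u_2+o(1)$, and the other terms are nonnegative. Two given dates in a burst are covered by no other burst with probability at least $2/3$, by (17). The Mecke formula [9, Theorem 4.1] and $r^+=o(n)$ give

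$$\mathrm ET_n^2-f_X(0)\mathfrak u_2+o(1)\gtrsim\frac1N\sum_r(n-r)\frac{\pi_{ir}}r\,r(r-1)\varrho_{ir}^2\gtrsim c_1.\tag{18}$$

It remains to bound the fourth moment. Let $M_0=\#\{t\le n:|X_t|\le h\}$, and let $B_b$ be the number of hits of a level-$i$ burst $b$ that meets the sample. The fourth-moment inequality for sums of independent signs gives

$$\mathrm ET_n^4\lesssim N^{-2}\,\mathrm E\Big(M_0+\sum_bB_b^2\Big)^2.$$

The bounded pair densities give $\mathrm EM_0^2\lesssim N^2$. The $B_b$ are dominated by independent binomial variables with parameters $(r,\varrho_{ir})$, and $1\lesssim r\varrho_{ir}\le\sqrt N$. So $\sum_bB_b^2$ is dominated by a compound Poisson variable with

$$\text{mean}\lesssim\sum_r\frac{n\pi_{ir}}r(r\varrho_{ir})^2\lesssim N,\qquad\text{variance}\lesssim\sum_r\frac{n\pi_{ir}}r(r\varrho_{ir})^4\lesssim N^2.$$

Hence $T_n^2$ is uniformly integrable along $n_i$, and (18) rules out the required normal limit. This gives (iii). ∎

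## A Assumptions used in Propositions 1–4

Let $J$ be an open interval containing $x$. A family $(\Gamma_w)_{w\in J}$ of distribution functions on $\mathbb R^D$ with continuous margins is *regular* if:

- $w\mapsto\Gamma_w(y)$ is twice differentiable for each $y\in\overline{\mathbb R}^D$;
- $\|\ddot\Gamma_w-\ddot\Gamma_x\|_\infty\to0$ as $w\to x$;
- $\ddot\Gamma_x(y)$ is a continuous function of $(\Gamma_{1x}(y_1),\dots,\Gamma_{Dx}(y_D))\in[0,1]^D$.

Then $\ddot\Gamma_w$ is uniformly bounded near $x$. So is $\dot\Gamma_w$, by Taylor's formula and $0\le\Gamma_w\le1$.

$\mathcal A_0$. $K$ is a symmetric Lipschitz density vanishing outside $[-1,1]$. Moreover $nh\to\infty$ and $nh^5\to\kappa^2$, with $0\le\kappa<\infty$.

$\mathcal A_1(k)$. Condition (2) holds.

$\mathcal A_2$. The family $(H_w)$ is regular.

$\mathcal A_2^\star$. The family $(C_w)$ is regular.

$\mathcal A_3$. Each $C_x^{[j]}=\partial C_x/\partial u_j$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$. It is set to zero elsewhere.

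$\mathcal A_4$. Each family $(F_{jw})$ is regular.

$\mathcal A_5(k)$. $X_0$ has a density $f_X$ that is continuous and positive at $x$. There is a finite $M_k$ such that $\mathbb P(X_{t_1}\in I,\dots,X_{t_m}\in I)\le M_k|I|^m$ for all intervals $I\subset J$, all $m\le k$ and all distinct dates.

The inequality in $\mathcal A_5(k)$ follows from bounded joint densities. It holds for every integer $k$ if $X_t$ has a bounded conditional density given its past.

The third requirement of regularity makes the mean of $\mathbb B_x$ continuous on the cube, as the delta method needs. It follows from the uniform continuity of $\ddot H$ assumed in [2] whenever the $F_{jw}$ are continuous and put no mass on intervals where $F_{jx}$ is constant. Indeed, $\ddot H_x$ is then a uniform limit of second differences in $w$, each of which is a continuous function of the $F_{jx}(y_j)$.

## B Proofs

### B.1 Second moments of block sums

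**Lemma 4** *Assume $\mathcal A_0$, $\mathcal A_1(k)$ and $\mathcal A_5(k)$. There are positive integers $p,p'$, depending on $n$, with $p'=o(p)$, $ph=o(\sqrt N)$ and $(n/p)\alpha(p')\to0$, such that the following holds. For each $b>0$, the sum $S=\sum_{t\le q}(\varphi_t-\mathrm E\varphi_t)$ satisfies*

$$\mathrm ES^2=q\,\mathrm E\varphi_0^2+o(qh),\qquad\mathrm E\{S^2\mathbb I(|S|>b\sqrt N)\}=o(qh),\tag{19}$$

*uniformly over $q\le p$, intervals $I\subset J$ with $|I|\le2h$, and measurable $\varphi$ with $|\varphi|\le\mathbb I(X\in I)$.*

*Proof.* Fix $\delta\in(0,1)$. On $[\delta R/2,\delta R]$ one has $\omega_n(r)\gtrsim\omega_n(R)=n/R^2$, so (2) gives $(n/R)\alpha(\lceil\delta R\rceil)\to0$. Take $p=\lceil\delta_nR\rceil$ and $p'=\lceil\delta_n^2R\rceil$, with $\delta_n\to0$ slowly enough. By (14), the three rate conditions hold, and $p=o(R)$.

Fix $\epsilon\in(0,1)$ and put $\ell=\lceil\epsilon/h\rceil$. In the rest of this proof, $\lesssim$ hides no dependence on $\epsilon$. Cut $\{1,\dots,q\}$ into pieces of length $\ell$, the last possibly shorter. Let $M_i$ count the dates of piece $i$ with $X_t\in I$. We claim that if $\xi_i$ is determined by piece $i$ and $|\xi_i|\le M_i$, then

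$$\sum_{i\ne i'}|\operatorname{Cov}(\xi_i,\xi_{i'})|\lesssim qh\{\epsilon+o(1)\}.\tag{20}$$

We may suppose that $q>\ell$. For large $n$ this excludes the exceptional case in (14), since $p=o(R)$. There are at most $2qh/\epsilon$ pieces, and adjacent pieces have covariance $\lesssim\epsilon^2$ by $\mathcal A_5(k)$.

Let $Q$ be the decreasing quantile function of $M_1$. Then $Q\le\ell$. Also $\int_0^1Q^k=\mathrm EM_1^k\lesssim1$, because $\mathcal A_5(k)$ bounds the factorial moments of $M_1$ up to order $k$. For pieces separated by $j\ge1$ others, Rio's inequality [15, Theorem 1.1] bounds the absolute covariance by $4\int_0^{\alpha(j\ell)}Q^2$. The sum of these bounds over $j\le p/\ell$ is $4\int_0^1\theta Q^2$, where

$$\theta(u)=\#\{1\le j\le p/\ell:\alpha(j\ell)>u\}.$$

Put $\gamma(j)=\min\{h^{-2},j^{2/(k-2)}\}$, with $\gamma=h^{-2}$ if $k=2$. Then

$$\theta Q^2\le\epsilon^2Q^k+c_\epsilon\,\theta\gamma(\theta)\le\epsilon^2Q^k+c_\epsilon'\sum_{j\le\theta}\gamma(j).$$

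For $k=2$ this follows from $Q\le\ell$. For $k>2$, distinguish according to whether $Q^{k-2}\ge\theta/\epsilon^2$. Integrating,

$$\int_0^1\theta Q^2\lesssim\epsilon^2+c_\epsilon'\sum_{j\le p/\ell}\alpha(j\ell)\gamma(j).$$

For $r\in[j\ell-\ell/2,j\ell]$, one has $\alpha(r)\ge\alpha(j\ell)$. By (14), $\omega_n(r)=\bar\omega_n(r)\ge c_\epsilon''h\gamma(j)$ there, with $c''_\epsilon>0$. So the last sum is at most an $\epsilon$-dependent multiple of $\sum_{r\ge\epsilon/(2h)}\alpha(r)\omega_n(r)=o(1)$. This proves (20).

Take $\xi_i$ to be the sum of $\varphi_t$ over piece $i$. The pair bound in $\mathcal A_5(k)$ gives $|\sum_i\operatorname{Var}\xi_i-q\mathrm E\varphi_0^2|\lesssim q\ell h^2\lesssim\epsilon qh$. Together with (20), this proves the first part of (19), as $\epsilon$ is arbitrary.

Next let $S''$ be the centered sum of the variables $\xi_i\mathbb I(M_i\ge2)$. Since $M_i^2\mathbb I(M_i\ge2)\le2M_i(M_i-1)$, the pair bound and (20) give $\mathrm E(S'')^2\lesssim qh\{\epsilon+o(1)\}$. On the other hand, $|S-S''|\le2(p/\ell+1)=o(\sqrt N)$. For large $n$, therefore, $|S|\le2|S''|$ on $\{|S|>b\sqrt N\}$. This proves the second part. ∎

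### B.2 Two maximal inequalities

Say that a sequence of $m$ random elements is *separated* if, for each $i$, the strong mixing coefficient between the $i$th element and the $\sigma$-field generated by its predecessors is at most $1/m$.

**Lemma 5** *Let $\zeta_1,\dots,\zeta_m$ be separated random vectors in $\mathbb R^P$, of Euclidean norm at most $b$. Suppose that $\sum_i\mathrm E\zeta_{ic}^2\le\sigma^2$ for every coordinate $c$. Then, with a universal constant,*

$$\mathrm E\max_c\Big|\sum_i(\zeta_{ic}-\mathrm E\zeta_{ic})\Big|\lesssim(\sigma+b)\log(2P).$$

*Proof.* By [5, Lemma 2.2], bounded Hilbert space valued variables $\xi,\zeta$ with mixing coefficient $\alpha$ satisfy

$$|\mathrm E\langle\xi,\zeta\rangle-\langle\mathrm E\xi,\mathrm E\zeta\rangle|\le10\,\alpha\,\|\xi\|_\infty\|\zeta\|_\infty.$$

Let $\mathrm E_i$ be conditional expectation given $\zeta_1,\dots,\zeta_{i-1}$. Taking for $\xi$ the unit vector along $\mathrm E_i\zeta_i-\mathrm E\zeta_i$ gives $\sum_i\mathrm E\|\mathrm E_i\zeta_i-\mathrm E\zeta_i\|\le10b$. The vector $(\zeta_{ic}^2)_c$ has norm at most $b^2$. So the same argument shows that $\mathcal V=\max_c\sum_i\mathrm E_i\zeta_{ic}^2$ has mean at most $\sigma^2+10b^2$.

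Put $\mathcal M_c=\sum_i(\zeta_{ic}-\mathrm E_i\zeta_{ic})$ and $\lambda=1/\{2(\sigma+b)\}$. Since $e^s\le1+s+s^2$ for $|s|\le1$, successive conditioning gives $\mathrm E\exp(\pm\lambda\mathcal M_c-\lambda^2\sum_i\mathrm E_i\zeta_{ic}^2)\le1$. Jensen's inequality yields $\mathrm E\max_c|\mathcal M_c|\le\lambda^{-1}\log(2P)+\lambda\mathrm E\mathcal V$, and the result follows. ∎

The next lemma combines a dyadic decomposition, as in [15, Chapter 7], with adaptive truncation in the spirit of [12, 6]. Each block is followed down to its own random resolution. For a signed measure $W$ and a finite family $\mathcal P$ of disjoint Borel sets, write $\|W\|_{\mathcal P}^2=\sum_{A\in\mathcal P}W(A)^2$.

**Lemma 6** *Let $V_1,\dots,V_m$ be separated random nonnegative measures on $\mathbb R^D$ with bounded masses. Put $W_i=V_i-\mathrm EV_i$ and $S(y)=\sum_iW_i((-\infty,y])$. Suppose that, for some $B\ge1$:*

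*(a) $\mathrm EV_i\le\lambda$ for all $i$, where the measure $\lambda$ has atomless margins and mass at most $B$;*

*(b) $\sum_i\mathrm E\|W_i\|_{\mathcal P}^2\le B$ for every $\mathcal P$.*

*For each integer $L\ge0$, there are a nonrandom map $y\mapsto[y]_L$ with at most $(2^L+1)^D$ values, and nonrandom partitions $\mathcal Q_1,\dots,\mathcal Q_D$ with $2^L$ members each, such that*

$$\mathrm E\sup_{y\in\overline{\mathbb R}^D}|S(y)-S([y]_L)|\le c_{B,D}\,2^{-L/5}+\sum_{i,j}\mathrm E\big\{\|W_i\|_{\mathcal Q_j}\mathbb I(\|W_i\|_{\mathcal Q_j}>2^{-L/4})\big\}.\tag{21}$$

*Proof.* Constants in this proof depend only on $B$ and $D$.

*Change of scale.* Let $\Psi_j(t)$ be the supremum of $\sum_i\mathrm E\|W_i\|_{\mathcal P}^2$ over families contained in $\{y_j\le t\}$. For a family contained in the slab $E=\{s<y_j\le t\}$, this sum is at most $\Psi_j(t)-\Psi_j(s)$. Minkowski's inequality gives

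$$\Psi_j(t)^{1/2}\le\Psi_j(s)^{1/2}+\Big\{\sum_i\mathrm EV_i(E)^2\Big\}^{1/2},$$

so $\Psi_j$ is continuous on $\overline{\mathbb R}$. Add to $\Psi_j$ the $j$th marginal distribution function of $\lambda$ and the standard normal distribution function. After normalization, this is a homeomorphism of $\overline{\mathbb R}$ onto $[0,1]$.

Use these maps as coordinates. A Borel set $A$ contained in a slab of width $\delta$ now satisfies

$$\lambda(A)\le3B\delta,\qquad\sum_i\mathrm EW_i(A)^2\le3B\delta.\tag{22}$$

For $\mathbf l\in\{0,1,\dots\}^D$, let $\mathcal P_{\mathbf l}$ be the partition of $(0,1]^D$ into left-open dyadic boxes with sides $2^{-l_j}$, and put $|\mathbf l|=\max_jl_j$. Let $\mathcal Q_{js}$ be the partition into slabs of width $2^{-s}$ in direction $j$, and take $\mathcal Q_j=\mathcal Q_{jL}$. Let $[y]_s$ round each coordinate down to a multiple of $2^{-s}$.

*Stopping.* Choose $s^*>L$ with $2^{s^*/2}\ge m$. Let $s_i$ be the first $s\in\{L,\dots,s^*-1\}$ such that $\|W_i\|_{\mathcal P_{\mathbf l}}>2^{-|\mathbf l|/4}$ for some $\mathbf l$ with $|\mathbf l|=s+1$. If there is none, let $s_i=s^*$. Then $s_i$ is a function of $V_i$, and

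$$\sum_i\mathbb P(s_i\le s)\lesssim(s+1)^D2^{s/2},\qquad L\le s\le s^*.\tag{23}$$

For $s<s^*$ this follows from (b) and Markov's inequality. For $s=s^*$ it follows from the choice of $s^*$.

*Decomposition.* By binary expansion, $(0,[y]_s]\setminus(0,[y]_L]$ is a disjoint union of at most one box from each $\mathcal P_{\mathbf l}$ with $L<|\mathbf l|\le s$. That box depends only on $y$ and $\mathbf l$.

The remaining set $A=(0,y]\setminus(0,[y]_s]$ is covered by $D$ slabs $E_j\in\mathcal Q_{js}$. Since $V_i$ is nonnegative, (22) gives

$$|W_i(A)|\le\sum_j\{V_i(E_j)+\mathrm EV_i(E_j)\}\le\sum_jW_i(E_j)+6BD\,2^{-s}.$$

Using $s=s_i$ for the $i$th measure, we obtain

$$\begin{aligned}\sup_y|S(y)-S([y]_L)|\le{}&\sum_{L<|\mathbf l|\le s^*}\max_{A\in\mathcal P_{\mathbf l}}\Big|\sum_iW_i(A)\mathbb I(s_i\ge|\mathbf l|)\Big|\\&+\sum_{s=L}^{s^*}\sum_j\max_{A\in\mathcal Q_{js}}\Big|\sum_iW_i(A)\mathbb I(s_i=s)\Big|+6BD\sum_i2^{-s_i}.\end{aligned}\tag{24}$$

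In the terms with $s=L$, insert the factor $\mathbb I(\|W_i\|_{\mathcal Q_j}\le2^{-L/4})$. The expected cost of doing so is at most the last sum in (21).

*Estimation.* Each maximum at resolution $s$ (with $s=|\mathbf l|$ in the first line) now concerns a sum of separated vectors of norm at most $2^{-s/4}$ and dimension at most $2^{Ds}$. By (22), Lemma 5 applies with $\sigma^2=3B2^{-s}$.

To bound the means, note that $\mathrm E\{W_i(A)\mathbb I(s_i\ge s)\}=-\mathrm E\{W_i(A)\mathbb I(s_i<s)\}$. In both lines of (24), Cauchy–Schwarz and (23) therefore bound the absolute mean of each coordinate sum by

$$\sigma\Big\{\sum_i\mathbb P(s_i\le s)\Big\}^{1/2}\lesssim(s+1)^{D/2}2^{-s/4}.$$

So each maximum has expectation $\lesssim(s+1)^D2^{-s/4}$, and there are $\lesssim(s+1)^D$ of them at resolution $s$. By (23), the last term of (24) has expectation $\lesssim\sum_{s\ge L}(s+1)^D2^{-s/2}$. Summing over $s\ge L$ proves (21). ∎

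### B.3 Proof of Lemma 1

(i) Cut $\{1,\dots,n\}$ into blocks of alternating lengths $p$ and $p'$, the last possibly incomplete. Consider either family of blocks. By repeated use of the covariance inequality for bounded variables, the characteristic function of its sum differs from that of a sum of independent copies of the blocks by $O\{(n/p)\alpha(p')\}=o(1)$.

For independent copies, (19) shows that the short blocks have total variance $o(N)$. It also shows that the long blocks have total variance $N\{\sigma^2+o(1)\}$ and satisfy Lindeberg's condition. The Lindeberg–Feller theorem and Slutsky's lemma give the result.

(ii) Cut the sample into blocks of length $p$, the last possibly shorter, and treat odd and even blocks separately. For one parity, define measures on $\mathbb R^{D+1}$ by

$$V_i=N^{-1/2}\sum_{t\in\text{block }i}\mathbb I(X_t\in I)\,\delta_{(X_t,Z_t)}.$$

They are separated for large $n$. Condition (a) of Lemma 6 holds because $ph=o(\sqrt N)$.

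For (b), we use the random-sign argument of [15, Chapter 7]. If the $\varepsilon_A$ are independent symmetric signs, then $\|W_i\|_{\mathcal P}^2$ is the average over the signs of $W_i(\sum_A\varepsilon_A\mathbb I_A)^2$. The function $\sum_A\varepsilon_A\mathbb I_A$ is bounded by one, so (19) gives (b), with $B$ independent of $n$ and $I$.

For fixed $L$, the partitions $\mathcal Q_j$ have a fixed number of members. The second part of (19) therefore shows that the last sum in (21) tends to zero, uniformly in $I$.

Call a pair of points $(z,y),(z,y')$ admissible if $\rho(y,y')\le\delta$. The corresponding increment of $S$ is $\sum_iW_i(\varphi)$, where

$$\varphi=\mathbb I(X\in I,\,X\le z)\{\mathbb I(Z\le y)-\mathbb I(Z\le y')\}.$$

Since $\Gamma_w\to\Gamma_x$ uniformly as $w\to x$, one has $\mathrm E\varphi_0^2\lesssim h\{\delta+o(1)\}$. Apply Lemma 5, with $P=1$, to $W_i(\varphi)\mathbb I\{|W_i(\varphi)|\le b\}$, and bound the discarded parts by (19). As $b$ is arbitrary, $\mathrm E|\sum_iW_i(\varphi)|\lesssim\delta^{1/2}+o(1)$, uniformly over $I$ and admissible pairs.

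For each pair of values of $[\cdot]_L$ attained by an admissible pair, select one such admissible pair. Every admissible increment differs from a selected one by at most $4\sup|S-S([\cdot]_L)|$. Intervals in the covariate are differences of half-lines, so

$$e(\delta)\lesssim2^{-L/5}+(2^L+1)^{2D+2}\,\delta^{1/2},$$

with a constant independent of $L$ and $\delta$. Both parts of (5) follow. ∎

### B.4 Proof of Lemma 2

Cover $[x-h-g,x+h+g]$ by $O(g/h)$ consecutive intervals $I$ of length $h$, and put $\overline{\mathfrak W}(\delta)=(h/g)\sum_I\mathfrak W_I(\delta)$. Then $\limsup_n\mathrm E\,\overline{\mathfrak W}(\delta)\lesssim e(\delta)$. Let $\chi$ be supported in the covered set, with total variation $\mathrm{TV}(\chi)$. Integration by parts gives

$$\frac hg\big|\nu_n[\chi(X)\{\mathbb I(Z\le y)-\mathbb I(Z\le y')\}]\big|\le\mathrm{TV}(\chi)\,\overline{\mathfrak W}\{\rho(y,y')\}.\tag{25}$$

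Infinite arguments are allowed, so (25) also bounds $\nu_n[\chi(X)\mathbb I(Z\le y)]$ and $\nu_n[\chi(X)]$.

All statements below are uniform in $z$ and $y$. With $\tau=(X-z)/g$, inequality (25) applied to $K(\tau)\tau^\ell$ gives $S_\ell=f_X(x)\int s^\ell K(s)\,ds+o_{\mathbb P}(1)$ for $\ell\le3$. The claim on $(\beta_0,\beta_1)$ follows. Moreover,

$$\sum_tw_t=1,\qquad\sum_tw_t\tau_t=0,\qquad\sum_tw_t\tau_t^2=\mathfrak u_1+o_{\mathbb P}(1),\qquad\sum_t|w_t|=O_{\mathbb P}(1).$$

Taylor's formula then gives

$$\sum_tw_t\Gamma_{X_t}(y)-\Gamma_z(y)=\tfrac12g^2\{\mathfrak u_1\ddot\Gamma_x(y)+o_{\mathbb P}(1)\}.$$

The rest of the left side of (6) is exactly

$$\frac hg\sum_{\ell=0}^1\beta_\ell\,\nu_n\big[K(\tau)\tau^\ell\{\mathbb I(Z\le y)-\Gamma_X(y)\}\big].$$

As a function of $X$, $K(\tau)\tau^\ell\{\Gamma_X(y)-\Gamma_x(y)\}$ has total variation $O(g)$. By (25), replacing $\Gamma_X$ by $\Gamma_x$ costs $o_{\mathbb P}(1)$, and the factors multiplying $\beta_0$ and $\beta_1$ are $O_{\mathbb P}(1)$. This proves (6).

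Boundedness and equicontinuity in $y$ follow from (25), (5) and regularity. For equicontinuity in $z$, the difference of the kernels centered at $z$ and $z'$ has total variation $\int|K'(s)-K'(s+(z-z')/g)|\,ds$. This tends to zero with $|z-z'|/h$, by continuity of translation in $L^1$. Another application of (25) finishes the proof. ∎

### B.5 Proof of Lemma 3

Since $\Gamma_j$ is continuous and $\mathbb D_n$ is tight, the largest absolute jump of $\widehat\Gamma_j$ is $o_{\mathbb P}(N^{-1/2})$. Let $\hat y_j=\widehat\Gamma_j^{-1}(u_j)$. For $u_j>0$, the definition of the inverse gives $\widehat\Gamma_j(\hat y_j-)\le u_j\le\widehat\Gamma_j(\hat y_j)$, even without monotonicity. For $u_j=0$, one has $\hat y_j=-\infty$. Thus $\widehat\Gamma_j(\hat y_j)=u_j+o_{\mathbb P}(N^{-1/2})$ uniformly in $u_j$.

It follows that $u_j'=\Gamma_j(\hat y_j)$ satisfies $u_j'-u_j=O_{\mathbb P}(N^{-1/2})$. By equicontinuity,

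$$\sqrt N(u_j'-u_j)=-\mathbb D_n^\circ(u^{(j)})+o_{\mathbb P}(1)$$

and

$$\sqrt N\{\widehat\Gamma(\hat y)-C_x(u)\}=\mathbb D_n^\circ(u)+\sqrt N\{C_x(u')-C_x(u)\}+o_{\mathbb P}(1).$$

Now apply (7). The process $\mathbb D_n^\circ(u^{(j)})$ is tight and vanishes at $u_j\in\{0,1\}$. So the boundary term of (7), multiplied by $\sqrt N$, tends to zero in probability as $n\to\infty$ and then $\delta\to0$. ∎
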